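# A Sharp Hölder Threshold for Almost Everywhere Convergence of Bivariate Hierarchical B-Spline Regression Estimates

Claude

*Autonomous unpublished manuscript*

Suitably truncated least squares estimates over data-dependent hierarchical spline spaces are known to be strongly universally $L_2$-consistent. We ask when they also converge almost everywhere. We consider designs in the unit square, splines of any fixed degree $M\ge1$, and the rule that refines a cell when it contains at least $n^\gamma$ observations, $1/2<\gamma<1$, up to a sufficiently large depth of order $\log n$.

We construct a design and a regression function, Hölder continuous of every order below $1/2$, for which the estimates are almost surely unbounded at almost every point, even without noise. For regression functions of Hölder order above $1/2$ and sub-Gaussian errors, the estimates converge almost surely at almost every point, for every design in the square. Discontinuous polynomial fits with the same refinement rule need only a positive Hölder order.

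*AMS subject classifications:* 62G08, 62G20, 41A15.

*Key words and phrases:* almost everywhere divergence; data-dependent partitions; hierarchical B-splines; least squares estimate; strong pointwise consistency.

## 1. INTRODUCTION

Consider independent copies $(\mathbf X_1,Y_1),(\mathbf X_2,Y_2),\dots$ of a random pair $(\mathbf X,Y)$ in $\mathbb R^2\times\mathbb R$ with $EY^2<\infty$. Write $\mu$ for the distribution of $\mathbf X$ and $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. Given a data-dependent linear space $\mathcal F_n$ and truncation levels $\beta_n\to\infty$, set

$$\tilde m_n\in\operatorname*{arg\,min}_{f\in\mathcal F_n}\sum_{i=1}^n(f(\mathbf X_i)-Y_i)^2,\qquad m_n=\max\{-\beta_n,\min\{\tilde m_n,\beta_n\}\}.\tag{1}$$

The value $\beta_n=\infty$ is allowed in our results.

Kohler (1999) took for $\mathcal F_n$ a space of hierarchical B-splines, refined wherever a cell contains many observations. Under growth conditions on the parameters he proved that $\int|m_n-m|^2d\mu\to0$ a.s. for every such distribution. His motivation was to obtain a smooth counterpart of the partitioning estimates.

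Local averaging estimates often have a second distribution-free property, **strong pointwise consistency**:

$$m_n(\mathbf x)\to m(\mathbf x)\quad\text{a.s., for }\mu\text{-almost all }\mathbf x.\tag{2}$$

We show that Kohler's theorem cannot be strengthened to (2), even for noiseless observations of a Hölder continuous function. We also find the smoothness at which the strengthening becomes possible. For his explicit refinement rule, with the parameters in (3) below, designs in the unit square and sub-Gaussian errors, the critical Hölder exponent is $1/2$ for every positive degree.

The exponent has the following explanation. Suppose there are about $K$ cells. Refinement adds degrees of freedom, and the first observation at a rarely visited point removes one. We arrange that these effects nearly balance. The number of rare points observed fluctuates by about $\sqrt K$, so the balance can be crossed about $\sqrt K$ times while $n$ grows by a constant factor. At each crossing, the fit concentrates a squared approximation error of size $K^{-s}$, where $s$ is the Hölder exponent, on a new set of measure $K^{-1/2}$. The squared error on that set is then $K^{1/2-s}$.

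### 1.1. *Discussion of Related Work*

Distribution-free pointwise results for kernel and nearest neighbor estimates are given in Devroye (1981) and Greblicki *et al.* (1984); see also Györfi *et al.* (2002), Chapter 25. For bounded $Y$, suitable kernel estimates satisfy (2) with no smoothness of $m$. Olshen (2007) showed that almost sure pointwise convergence can fail for tree-structured rules, by connecting it with the differentiation of integrals.

Pointwise and uniform results for least squares splines, such as those of Huang (2003) and Belloni *et al.* (2015), require regularity of the design, typically a density bounded away from zero and infinity. For Lebesgue measure, almost everywhere convergence of spline projections is treated by Passenbrunner and Shadrin (2014) and Passenbrunner and Prochno (2019). For arbitrary designs, Mourtada *et al.* (2021) show that truncated least squares can have a large error with constant probability, using a distribution that depends on the sample size. Our example is a single distribution, and its divergence coexists with strong $L_2$-consistency. We know of no earlier smoothness threshold for (2) for least squares splines under arbitrary designs.

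Several of our tools are borrowed. Instability near the interpolation threshold is familiar from the double descent phenomenon (Belkin *et al.* (2019)). We pass from generic determinants to matchings as in Edmonds (1967), and to graph orientations as in Hakimi (1965). The dyadic balancing of random points follows the idea of Ajtai *et al.* (1984). The convergence proof uses the leave-one-out bound on leverages (see Mourtada *et al.* (2021)) and the dyadic decomposition of Rademacher and Menshov.

### 1.2. *Organization of the Paper*

Section 2 defines the estimate and states the results. Section 3 constructs a finite design with the algebraic properties we need, and Section 4 turns it into the counterexample. Section 5 proves convergence. The Appendix contains two elementary proofs and the classical results we use.

## 2. POINTWISE BEHAVIOR OF HIERARCHICAL B-SPLINE ESTIMATES

Fix $M\ge1$ and put $b=\max\{2,M\}$. The *cells* of level $l\ge0$ are the squares $b^{-l}([i,i+1)\times[j,j+1))$, $i,j\in\mathbb Z$. The B-splines of level $l$ are the tensor product B-splines of degree $M$ in each variable with simple knots $b^{-l}\mathbb Z$. For a cell $Q$, let $Q^*$ be the closed square formed by $Q$ and its eight neighbors.

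Let $\mathcal H$ be a finite family of cells that contains the ancestors of its members. Set

$$D_{l+1}=\bigcup\{Q^*:Q\in\mathcal H\text{ has level }l\},$$

and let $S(\mathcal H)$ be spanned by the B-splines of level $l$ supported in $D_l$, $l\ge1$. This space increases with $\mathcal H$. Since $M\le b$, it contains every B-spline of level $l+1$ that is nonzero somewhere on a level $l$ member of $\mathcal H$.

Let $\mathcal H_n$ consist of the cells of level less than $p_n$ that contain at least $C_n$ of $\mathbf X_1,\dots,\mathbf X_n$, and use $\mathcal F_n=S(\mathcal H_n)$ in (1). We assume

$$C_n=\lceil n^\gamma\rceil,\quad \tfrac12<\gamma<1,\qquad p_n\text{ nondecreasing},\quad p_n=O(\log n),\quad \frac{b^{2p_n}}{n^{1-\gamma}}\to\infty.\tag{3}$$

For $\mathbf X\in[0,1)^2$ and large $n$, this is the estimate of Kohler (1999), Example 7. We count observations in half-open cells, as the proof given there does. His $L_2$-consistency theorem applies, for instance, with $p_n=\lceil\frac13\log_b n\rceil$ and $\beta_n=\log n$.

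**THEOREM 1.** *Assume (3). There are a distribution $\mu$ on $[0,1)^2$ and a function $m$, Hölder continuous of every order $s<1/2$, with the following property. If $Y=m(\mathbf X)$, then with probability one, for every choice of the minimizers in (1),*

$$\limsup_{n\to\infty}|m_n(\mathbf x)|=\infty\qquad\text{for }\mu\text{-almost all }\mathbf x.$$

For the converse we assume that, for some $\sigma<\infty$,

$$E\big(e^{t(Y-m(\mathbf X))}\mid\mathbf X\big)\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).\tag{4}$$

This holds whenever $Y$ is bounded.

**THEOREM 2.** *Assume (3) and (4). Let $\mu$ be any distribution on $[0,1)^2$, and let $m$ be Hölder continuous of some order $s>1/2$. Then (2) holds for every choice of the minimizers in (1).*

The threshold comes from joining the polynomial pieces. Let $Q_n(\mathbf x)$ be the largest cell that contains $\mathbf x$ and is not in $\mathcal H_n$.

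**PROPOSITION 1.** *Replace $\tilde m_n(\mathbf x)$ by the value at $\mathbf x$ of a least squares polynomial, of degree $M$ in each variable, fitted to the data in $Q_n(\mathbf x)$. Then Theorem 2 holds for every $s>0$.*

*Remark 1.* The distribution in Theorem 1 is of Cantor type and depends on $M$, $\gamma$ and $(p_n)$. We do not decide the case $s=1/2$, and we make no claim for $\gamma\le1/2$.

## 3. PRELIMINARIES TO THE PROOF OF THEOREM 1

In this section we work on one level, rescaled so that the cells are unit squares. Cell $(i,j)$ has lower left corner $(i,j)$. The cells of the preceding level are called *parents*. A B-spline is *active* on the $(M+1)^2$ cells of its support. All design points will lie in interiors of cells. In Sections 3 and 4, constants implied by $\lesssim$, $\asymp$ and $O$ depend only on $M$ and $\gamma$.

For a large integer $q$ set

$$\Lambda=48q^4,\qquad W=20M\Lambda2^q+10b,\qquad Z=\lfloor2^q/q^2\rfloor,$$

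$$\Omega^-=[-W,0]\times[0,W],\qquad\Omega^+=[0,W]^2,\qquad\Omega=\Omega^-\cup\Omega^+.$$

At suitable times the design in $\Omega^-$ will leave exactly one spline undetermined. The design in $\Omega^+$ will make least squares give that spline a large coefficient. We begin with the rows of the latter design.

**LEMMA 1.** *There are non-integers $y_0<\dots<y_{W+M}$ in $(0,W)$, numbers $\nu_j$ with $1/2\le|\nu_j|\le3$, and a function $\phi$ such that:*

*(a) For integers $i$, each interval $(i,i+M)\subset[0,W]$ contains some $y_j$, and each $(i,i+1)$ contains at most $M+1$ of them.*

*(b) Evaluation at the $y_j$ maps the univariate splines of degree $M$ with integer knots on $[0,W]$ bijectively onto $\{v:\sum_j\nu_jv_j=0\}$.*

*(c) $\phi$ is 1-Lipschitz, vanishes outside $[0,W]$, and is affine near each $y_j$. Moreover $|\phi|\le M$ and $\Phi:=\sum_j\nu_j\phi(y_j)\in[W/2,2W]$.*

The proof is in Appendix A.

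### 3.1. *A Network of B-Splines*

Consider the lattice $\{0,\dots,\Lambda2^q\}^2$. Its points $(a_1,a_2)$ with odd coordinate sum are *junctions*. In each lattice square, the diagonal joining the two junctions is a *road*. Junctions have degree four in the interior and two on the boundary.

Identify the junction $(a_1,a_2)$ with the cell $(-1-20Ma_1,\;5b+20Ma_2)$ of $\Omega^-$, and divide each road into 20 equal *edges*. The *vertices* of the resulting graph are cells, and adjacent vertices differ by $(\pm M,\pm M)$. Exactly one B-spline is active on both ends of an edge. We identify the edge with this B-spline.

Divide the lattice into $4^q$ *stations* of $\Lambda\times\Lambda$ lattice squares. A *box of order $j$* is a dyadic square of $2^j\times2^j$ stations, $0\le j\le q$. In each station we select a path, called its *track*.

- Choose $Z$ stations along the side $a_1=0$. In the $k$th, choose a boundary junction nearest to the middle of that side and call it *port $k$*. The track consists of the two roads at the port. The middle vertex of one of them is a *switch*, called *gate $k$*.
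- Color the remaining stations as on a chessboard. In each, the track is a road nearest to the center. Its middle vertex is a switch in a black station and contains a *rare point* in a white station.

Both ends of every track have degree four. Roads outside the tracks are called *ordinary*. If port $k$ is the cell $(-1,i)$, use Lemma 1 to choose a row $\eta_k=y_{j(k)}\in(i,i+M)$.

A cell of $\Omega^-$ is a *wall* unless it lies in the support of an edge, or its index is within maximum-norm distance $M$ of a junction or a switch. A B-spline is *live* if it is active on some cell of $\Omega^-$ but on no wall. The parents along the left, top and bottom sides of $\Omega^-$ consist of walls.

**LEMMA 2.** *(a) A live B-spline that is not an edge is active on exactly one vertex, which is a junction or a switch. A live B-spline that is active on a cell $(-1,i)$ is active on the nearest junction in that column.*

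*(b) If $Q$ is a parent with $Q^*\subset\Omega^-$, then some parent in $Q^*$ contains two walls.*

This is also proved in Appendix A. We call a live B-spline that is not an edge *private* to its vertex.

Besides the rare points, place

- $(M+1)^2$ points in each wall and in each switch;
- $(M+1)^2-\deg(u)/2$ points in each junction $u$;
- one point in every other vertex.

The *core* of a switch $Q$ is $Q$ itself if $M\ge2$, and the concentric open square of side two if $M=1$. For $M=1$, the points of the two neighboring vertices are placed in the core. Thus, for every $M$, all points in $Q^*$ lie in the core. Every B-spline of the next finer level that is nonzero somewhere on the core is supported in $Q^*$.

A *configuration* declares each switch open or closed and each rare point present or absent. All points are *used*, except the absent rare points and the points in the cores of open switches. A B-spline is *visible* if it is nonzero at a used point. For a box $B$ let

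$$\xi(B)=\#\{\text{present rare points in }B\}+\#\{\text{closed switches in }B\}-\#\{\text{open switches in }B\}.$$

A configuration is *$k$-critical*, $1\le k\le Z$, if the open gates are exactly $1,\dots,k$, the box of order $q$ has $\xi=-1$, and

$$|\xi(B)|<q^32^j\quad\text{for every }j\text{ and every box }B\text{ of order }j.\tag{5}$$

**LEMMA 3.** *One can choose the positions of the points, and polynomials $s_1,\dots,s_Z$ with $s_k(0)\ne0$, so that the following holds in every $k$-critical configuration. The combinations of visible B-splines that vanish at all used points are the multiples of one function $g$, and on $[-1,0]$*

$$g(\cdot,\eta_k)=s_k,\qquad g(\cdot,\eta_{k'})=0\quad(k'>k).\tag{6}$$

*Proof of Lemma 3.* **Step 1: Reduction to a matching.** Choose the points in each wall and each switch to be unisolvent for polynomials of degree $M$ in each variable. A spline vanishing at the wall points then has only live coefficients.

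Take as unknowns the live coefficients, except those private to open switches. Take as equations the vanishing at the used points in vertices, together with

$$g(0,\eta_k)=0.\tag{7}$$

If $M=1$, also keep the two points next to each open switch. Each of these equations only determines the coefficient of an invisible edge that occurs in no other equation, so the solutions on the visible B-splines are unaffected.

We shall match the equations bijectively with unknowns that occur in them. This implies that the system is nonsingular for generic positions. Indeed, its determinant is a polynomial in the positions. As a point ranges over an open subset of its cell, its row spans all vectors supported on the unknowns active there, by local linear independence. If the determinant vanished identically, multilinearity would let us replace each such row by the unit vector of its matched unknown and still obtain zero. This is impossible.

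Match (7) with the B-spline whose support has port $k$ as its lower left cell. This B-spline is private and is positive at $(0,\eta_k)$. Match every other private unknown with a point of its vertex. The number of points left at a vertex is then half its degree, with the following exceptions. It is two at port $k$, at a closed switch, and at a vertex with a present rare point. It is zero at an open switch. It remains to orient the edges so that these numbers are the in-degrees.

Orient each track toward its exceptional vertices of in-degree two and away from those of in-degree zero. If it has none, orient it from one end to the other. Call the junctions other than ports *nodes*, and let $d(u)$ be the number of ordinary roads at a node $u$. We must direct $d(u)/2+\zeta_u$ ordinary roads toward $u$, where $\zeta_u=\pm1/2$ at the ends of tracks and $\zeta_u=0$ elsewhere.

The sum $\zeta(B)$ of the $\zeta_u$ in a box equals $\xi(B)$, plus one if $B$ contains port $k$. So the total is zero, and $|\zeta(B)|\le q^32^j$ for boxes of order $j$. By Hall's theorem it suffices to prove, for every set $A$ of nodes,

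$$\sum_{u\in A}\zeta_u\le\kappa/2,\tag{8}$$

where $\kappa$ is the number of ordinary roads that are *cut*, that is, have exactly one end in $A$.

**Step 2: Proof of (8).** Let $\kappa(B)$ count the cut ordinary roads in $B$. Put each port on the same side of the cut as one end of its track. The ends of a track are joined by ordinary roads within its station. Hence at most $2\kappa(B)$ roads of any kind are cut in $B$.

Let $\alpha(B)$ be the average, over the roads of $B$, of the fraction of their ends in $A$. The roads in a row of lattice squares form a path, as do those in a column, and each row path meets each column path. If $B$ has order $j$ and $2\kappa(B)<\Lambda2^j$, some column path is uncut. All uncut row paths then lie on one side of the cut. Let $\iota\in\{0,1\}$ be the value of $I_A$ on that side. We get

$$|\alpha(B)-\iota|\le\frac{2\kappa(B)}{\Lambda2^j}.\tag{9}$$

If $2\kappa(B)\ge\Lambda2^j$, then (9) holds trivially with $\iota=0$.

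Next, if $u$ is an end of the track of a station $B$, then

$$|I_A(u)-\alpha(B)|\le\kappa(B)/3.\tag{10}$$

Only $\kappa(B)\le2$ needs proof. Follow the three ordinary roads at $u$ straight on for five steps, reflecting at the boundary $a_1=0$. This gives three paths of ordinary roads in $B$ with no road in common, each passing through five rows. One of them is uncut. At most four row paths are cut, so it meets an uncut row path. Hence $I_A(u)=\iota$, and (9) gives (10).

If $B$ has order $j\ge1$, then $\alpha(B)$ is the mean of $\alpha(B')$ over its four sub-boxes $B'$. Therefore

$$\sum_{B'}|\alpha(B')-\alpha(B)|\le8|\alpha(B)-\iota|\le\frac{16\kappa(B)}{\Lambda2^j}.$$

Use (10), and then telescope over the orders, recalling that the total of $\zeta$ is zero:

$$\begin{aligned}\sum_{u\in A}\zeta_u&\le\frac\kappa3+\sum_{\text{stations }B}\zeta(B)\alpha(B)\\&=\frac\kappa3+\sum_{j=1}^q\ \sum_{B\text{ of order }j}\ \sum_{B'}\zeta(B')(\alpha(B')-\alpha(B))\le\frac\kappa3+\frac{8q^4\kappa}{\Lambda}=\frac\kappa2.\end{aligned}$$

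This proves (8). There are finitely many configurations, so generic positions work for all of them. Dropping (7) leaves a one-dimensional solution space, whose nonzero members satisfy $g(0,\eta_k)\ne0$.

**Step 3: Proof of (6).** Port $k$ has $(M+1)^2$ active B-splines and one point fewer. By the determinant argument of Step 1, for generic positions the combinations of these B-splines that vanish at its points are the multiples of one function $g_k$. By the same argument, all its coefficients and the value $g_k(0,\eta_k)$ are generically nonzero.

Put $s_k=g_k(\cdot,\eta_k)$ on $[-1,0]$. By Lemma 2(a), $g(\cdot,\eta_{k'})$ is a multiple of $s_{k'}$ there, for every $k'$. For $k'=k$ the multiple is nonzero, and we normalize it to one.

If gate $k'$ is closed, both edges at the gate have coefficient zero. Each further inner vertex of that road has exactly two live active B-splines, both positive at its point. So the zero coefficient propagates to the port, and the multiple of $g_{k'}$ vanishes. ∎

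### 3.2. *Concentrating the Error*

Let $\chi$ be continuous, zero outside $[0,W+1]$, one on $[1/2,W]$, and linear on the two remaining intervals. Set

$$\varepsilon=q/\sqrt Z,\qquad f(x,y)=\varepsilon\chi(x)\phi(y).\tag{11}$$

We add *grid points* $\mathbf z_{ij}\in(i+\frac12,i+1)\times\{y_j\}$ for $0\le i<W$ and $0\le j\le W+M$. Given a configuration, let $U$ be spanned by the visible B-splines and those active on a cell of $\Omega^+$.

**LEMMA 4.** *Let $q$ be large. Suppose finitely many pairs are given, each consisting of a critical configuration and positive weights for the used points and the grid points. Suppose that, within each pair, the ratio of any two grid weights is at most $2(M+1)$. Then the grid points can be placed so that, for every pair, the weighted least squares fit $\hat f\in U$ to $f$ is unique and, if the configuration is $k$-critical,*

$$|\hat f(\mathbf z_{ij})|\gtrsim q\qquad\text{for all }j\text{ and all }i\equiv k\pmod Z.$$

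*Proof of Lemma 4.* Start from a product grid $(x_i,y_j)$. A polynomial of degree at most $M$ on $[-1,0]$ has a unique continuation to a spline on $[-1,W]$ that vanishes at all $x_i$. Continue each $s_k$ in this way.

We choose the $x_i$ successively so that $s_k'(x_i)\ne0$ for all $k$. On $[i,i+1]$ we have $s_k(x)=p(x)+c(x-i)^M$, where $p$ has degree less than $M$ and is determined by the preceding piece. Suppose $p\ne0$, which holds for $i=0$. Then $x_i$ is a multiple zero only if it is a critical point of the nonconstant rational function $p(x)/(x-i)^M$. This excludes finitely many choices. The new piece is nonzero and vanishes at $x_i$, so it is not a multiple of $(x-i-1)^M$. Thus the next $p$ is nonzero too.

Let $\psi_k(i)=\sqrt Z$ if $i\equiv k\pmod Z$, and $\psi_k(i)=1$ otherwise. For small $t>0$ and all $i,k$, move the point $(x_i,\eta_k)$ horizontally by

$$t^{Z+1-k}\,\frac{\psi_k(i)}{\nu_{j(k)}s_k'(x_i)}.$$

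Fix a $k$-critical pair. Let $E_t$ be evaluation on $U$ at the used points and the moved grid. By Lemmas 1(b) and 3 and uniqueness of the continuation, $\ker E_0$ is spanned by one function $g$, and (6) holds for it on $[-1,W]$. The rows $\eta_{k'}$ with $k'>k$ contribute nothing to $E_tg$. Those with $k'<k$ contribute higher powers of $t$. Hence

$$t^{-(Z+1-k)}E_tg\to v\quad(t\to0),\qquad\sum_j\nu_jv_{ij}=\psi_k(i),$$

where $v$ is supported on the grid.

Let $H$ be the space of vectors $h$ supported on the grid with $\sum_j\nu_jh_{ij}=0$ for each $i$. The B-splines that vanish on $\Omega^-$ already produce all of $H$, and the grid part of every vector in the range of $E_0$ lies in $H$. So this range is the direct sum of $H$ and a space of vectors supported off the grid. It does not contain $v$.

Complete $t^{-(Z+1-k)}g$ to a basis of $U$ by functions independent of $t$. In this basis the design matrices converge to a matrix of full column rank. So the fit is unique for small $t$, and its grid values converge to the weighted projection of $f$ onto $H\oplus\mathbb Rv$.

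Normalize the grid weights so that $\omega_{ij}\asymp1$, and put $a_i=\sum_j\nu_j^2/\omega_{ij}\asymp W$. The component of $v$ orthogonal to $H$ has entries $\psi_k(i)\nu_j/(\omega_{ij}a_i)$. That of $f$ has entries $\varepsilon\Phi\nu_j/(\omega_{ij}a_i)$. The projection therefore has entries

$$\varepsilon\phi(y_j)+\frac{\varepsilon\Phi\nu_j}{\omega_{ij}a_i}\left(\psi_k(i)\,\frac{\sum_{i'}\psi_k(i')/a_{i'}}{\sum_{i'}\psi_k(i')^2/a_{i'}}-1\right).$$

Both $\sum_i\psi_k(i)$ and $\sum_i\psi_k(i)^2$ are of order $W$. For $i\equiv k\pmod Z$ the absolute value is thus of order $\varepsilon\sqrt Z=q$. Finally, take $t$ small enough for all the given pairs. ∎

## 4. PROOF OF THEOREM 1

Write $\|f\|_s$ for the sum of the supremum norm and the Hölder constant of order $s$. The next lemma is one step of the construction.

**LEMMA 5.** *Let $R\subset(0,1)^2$ be a closed square, $0<w\le1$, and $K\ge3$. There exist*

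- *finitely many disjoint closed squares $R_z\subset R$ of diameter at most $1/K$, with positive masses $w_z$ of sum $w$;*
- *a subfamily of marked squares, of total mass at least $w/(3b)$;*
- *a Lipschitz function $f$, supported in $R$ and affine on each $R_z$, with $\|f\|_{1/2-1/K}\le2^{-K}$;*
- *a number $\delta>0$,*

*with the following property. Suppose that $\mu(R)=w$, $\mu(R_z)=w_z$ for all $z$, $Y=m(\mathbf X)$, and $|m-\ell-f|\le\delta$ on $R$ for an affine function $\ell$. Then, with probability at least $1-2^{-K}$, for every $\mathbf x$ in a marked square there is an $n\ge K$ at which all minimizers in (1) satisfy $|\tilde m_n(\mathbf x)-\ell(\mathbf x)|\ge K$.*

*Proof of Lemma 5.* We let $q\to\infty$ with $R,w,K$ fixed. Let $l$ be the first level at which a copy of $b^{-l}\Omega$, aligned with the cells of level $l-1$, fits into $R$ with a margin of $3b$ cells. Then $b^l/W$ stays bounded.

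Transfer the construction of Section 3 to this copy. The $R_z$ will be small squares around its points, and those around grid points are marked. The function (11) is affine near every point. For $s<1/2$ it satisfies $\|f\|_s\lesssim\varepsilon b^{ls}\to0$.

**Step 1: The masses.** Call a level $l$ cell *plain* if it contains a point and is not a switch. Let $J\asymp W^2$ be the number of plain cells. Put

$$N=\Big\lceil\Big(\frac{2J}{3w}\Big)^{1/(1-\gamma)}\Big\rceil,\qquad\tau=N^{\gamma-1},\qquad T=\frac N{20Z},\qquad t_k=N+2kT.$$

By (3), $l<p_n$ for all $n\ge N$ once $q$ is large. For $1\le k\le Z$, let $I_k$ be the set of integers within $T/2$ of $t_k$. These sets lie in $[N,1.2N]$.

Give each rare point mass $1/N$. Its square is hit by time $n$ with probability $\pi(n)$, where $\pi(t)=1-(1-1/N)^t$. Note that $\pi'\asymp1/N$ on $[N,1.2N]$.

Give gate $k$ the index $k$. To each other switch attach an independent uniform variable on $[0,1]$. Its index is the least $k\le Z$ for which this variable is at most $(1+\pi(t_k))/2$, or $Z+1$ if there is none. If exactly the switches of index at most $k$ are open, a black station contributes $-\pi(t_k)$ to $\xi$ on average. By Hoeffding's inequality and a union bound, we can fix the indices so that, for all $k$ and all boxes of order $j$, the contribution of the black stations is within $q2^j$ of its mean.

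A switch of index $k$ receives mass $(t_k-T)^{\gamma-1}$. Switches and rare points together have mass at most $4^q\tau=o(w)$. Divide the remaining mass equally among the plain cells, so that each receives $(2/3+o(1))\tau$. Within each cell, the points that are not rare receive equal shares. At least $W^2/b$ of the at most $2W^2$ plain cells lie in $\Omega^+$. The marked mass is therefore at least $w/(3b)$.

**Step 2: Critical times.** At time $n$, declare a switch open if it belongs to $\mathcal H_n$, and a rare point present if its square has been hit.

Consider the counts in the occupied cells and in the squares of the points that are not rare. Their means are $\gtrsim N^\gamma$. By the Chernoff bound, each count has relative error at most $qN^{-\gamma/2}$, except with probability $2e^{-cq^2}$. The numbers of counts and of times grow only exponentially in $q$. So, with probability tending to one, these bounds hold for all $n\in[N,1.2N]$.

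Since $N^\gamma\ge N^{1-\gamma}\gtrsim W^2$, the relative error is $o(1/Z)$. Also $0.9\tau\le C_n/n\le1.1\tau$. Consequently, for $n\in I_k$:

(i) No plain cell belongs to $\mathcal H_n$, but every parent containing two plain cells does.

(ii) The open switches are exactly those of index at most $k$.

(iii) Every used point has a positive count, and the ratio of any two grid counts is at most $2(M+1)$.

For (ii), observe that the expected count of a switch of index $k'$ is $n^\gamma(n/(t_{k'}-T))^{1-\gamma}$. The second factor is at least $1+c/Z$ for $k'\le k$ and at most $1-c/Z$ for $k'>k$.

Hoeffding's inequality also applies to the number of present rare points in a box (Appendix B). A box of order $j$ contains at most $2^j$ gates and $4^j/2+O(2^j)$ stations of each color. Thus, with probability tending to one, for all $k$, all $n\in I_k$ and all boxes,

$$\xi(B)=\tfrac12\,4^j(\pi(n)-\pi(t_k))+O(q2^j).$$

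The right side is $O(q^22^j)$, which gives (5). For the largest box the first term has order $q^22^q$ at both ends of $I_k$. It is negative at the left end and positive at the right end. During $I_k$, each observation increases $\xi$ by zero or one. Hence at some $n\in I_k$ the total is $-1$, and the configuration is $k$-critical.

**Step 3: Identification of the estimate.** Fix such an $n$. By Lemma 1(a), every parent in $\Omega^+$ contains two plain cells. So does every parent along the boundary of $\Omega$. With Lemma 2(b) and (i), this shows that $D_l$ contains $\Omega$ enlarged by $b$ cells on each side. Therefore $U\subset\mathcal F_n$.

A member of $\mathcal H_n$ of level at least $l$ lies in an open switch or meets the complement of $R$. Supports of B-splines are connected. So each generating B-spline of $\mathcal F_n$ of level greater than $l$ is either supported in $Q^*$ for an open switch $Q$, or vanishes on $\Omega$. On the squares of the used points and the grid points, $\tilde m_n$ therefore agrees with some $g\in U$.

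Conversely, take $h\in U$, expand it in B-splines of level $l+1$, and subtract the terms supported in these squares $Q^*$. The result belongs to $\mathcal F_n$. It equals $h$ on the squares of the used points and the grid points, and it vanishes on the cores of open switches and outside $R$. The normal equations for $\tilde m_n$ now show that $g$ is the least squares fit in $U$ to the observations in the squares of the used points and the grid points.

There are finitely many count vectors with $n\le1.2N$, and their distribution does not depend on the exact positions of the points. Apply Lemma 4 to those that give a critical configuration and satisfy (iii), with the counts as weights. The Gram matrices are nonsingular, so the fits depend continuously on the sample points and the responses. They also reproduce $\ell$ on the squares in question. If the $R_z$ and $\delta$ are small enough, we obtain $|\tilde m_n-\ell|\gtrsim q$ on all marked squares in the columns $i\equiv k\pmod Z$. As $k$ runs through $1,\dots,Z$, every marked square is covered. It remains to take $q$ large. ∎

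*Proof of Theorem 1.* Start with one closed square of mass one in $(0,1)^2$. Apply Lemma 5 to it, then to each square it produces, and so on, generation by generation. Let the $i$th application have square $R^{(i)}$, parameter $K_i$, function $f_i$ and tolerance $\delta_i$. Choose increasing integers $K_i$ so large that $\sum_{j>i}2^{-K_j}\le\delta_i$ for every $i$.

The nested squares and their masses define a probability measure $\mu$. Put $m=\sum_if_i$. For every $s<1/2$ this series converges in $\|\cdot\|_s$.

On $R^{(i)}$, each $f_j$ with $j<i$ is affine: either $R^{(j)}$ is an ancestor of $R^{(i)}$, or the two squares are disjoint. Hence the hypothesis of Lemma 5 holds with $\ell=\sum_{j<i}f_j$ on $R^{(i)}$, where $|\ell|\le1$. By the Borel–Cantelli lemma, almost surely its conclusion holds for all but finitely many $i$.

Given the square of a $\mu$-random point in one generation, its square in the next is marked with probability at least $1/(3b)$. So $\mu$-almost every $\mathbf x$ lies in infinitely many marked squares. For such $\mathbf x$ there are infinitely many $i$, and times $n\ge K_i$, with $|m_n(\mathbf x)|\ge\min\{\beta_n,K_i-1\}$. ∎

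## 5. PROOF OF THEOREM 2

We may assume that $1/2<s<1$ and that $m$ is extended to a bounded Hölder function on $\mathbb R^2$. Implied constants may now also depend on $m$, $s$, $\sigma$ and $(p_n)$. Fix a large $N$, consider $N\le n\le2N$, and set

$$\tau=N^{\gamma-1},\qquad L=\lceil\log^2N\rceil.$$

An event is *negligible* if its probability is $O(N^{-a})$ for every $a$. We shall find $a>0$ such that, for every $\eta>0$,

$$(P\otimes\mu)\Big\{\max_{N\le n\le2N}|\tilde m_n(\mathbf x)-m(\mathbf x)|>3\eta\Big\}=O(N^{-a}).\tag{12}$$

The exceptional sets will not depend on the choice of minimizers. The theorem follows by the Borel–Cantelli lemma along $N=2^j$.

**Step 1: Approximation.** Let $\mathcal H^-$ be the family of cells of level less than $p_N$ and mass at least $2\tau$. Let $\mathcal H^+$ be the family of cells of level less than $p_{2N}$ and mass at least $\tau/4$. Only polynomially many cells of these levels meet the unit square. By the Chernoff bound, outside a negligible event,

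$$\mathcal H^-\subset\mathcal H_n\subset\mathcal H^+\qquad(N\le n\le2N).\tag{13}$$

We work with $S_n=S((\mathcal H_n\cap\mathcal H^+)\cup\mathcal H^-)$, which equals $\mathcal F_n$ when (13) holds.

We use the telescoping construction of Kohler (1999), Lemma 1. Let $V_l$ be the level $l$ spline whose coefficients are the values of $m$ at the centers of the supports. Then $\|V_l-m\|_\infty\lesssim b^{-ls}$. Put $d_1=V_1$ and $d_l=V_l-V_{l-1}$ for $l>1$. By stability of the B-spline basis, the level $l$ coefficients of $d_l$ are $O(b^{-ls})$. Keep the terms supported in the domain $D_l$ of $\mathcal H^-$, and sum over $l$. This defines $g\in S(\mathcal H^-)$. Put $r=m-g$.

Let $l(\mathbf x)\le p_N$ be the first level at which the cell of $\mathbf x$ is not in $\mathcal H^-$. Up to this level, no omitted term is nonzero at $\mathbf x$. Thus $|r(\mathbf x)|\lesssim b^{-sl(\mathbf x)}$. Moreover,

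$$\mu\{l(\mathbf x)=l\}\le\min\{1,2\tau b^{2l}\},\tag{14}$$

where the case $l=p_N$ follows from (3). Summing over $l$ gives

$$\|r\|_\infty\lesssim1,\qquad\int r^2d\mu\lesssim\tau^s.\tag{15}$$

**Step 2: Points of high leverage.** For a cell $Q$, a finite sample $\omega$ and $\mathbf x\in Q$, define

$$h_Q(\mathbf x;\omega)=\sup\Big\{p(\mathbf x)^2:\sum_{\mathbf z\in\omega,\ \mathbf z\in Q}p(\mathbf z)^2\le1\Big\}\in[0,\infty],$$

where $p$ ranges over polynomials of degree $M$ in each variable. This quantity decreases when points are added to $\omega$. For the sample enlarged by $\mathbf x$, the diagonal entry at $\mathbf x$ of the polynomial least squares projection is $h_Q/(1+h_Q)$. That projection has trace at most $(M+1)^2$. For an i.i.d. sample $\omega$ of size $k$, exchangeability gives

$$E\int_Q\min\{h_Q(\mathbf x;\omega),1\}\,\mu(d\mathbf x)\le\frac{2(M+1)^2}{k+1}.\tag{16}$$

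Starting with the unit square, subdivide each cell of level $l$ that lies in the domain $D_{l+1}$ of $\mathcal H^+$. This gives a partition $\mathcal P$ into at most $1+9b^2|\mathcal H^+|\lesssim L/\tau$ cells, on each of which all functions in $S(\mathcal H^+)$ are polynomials. For $\mathbf x\in Q\in\mathcal P$ write $h=h_Q$, and put

$$\bar h(\mathbf x)=2E\min\{h(\mathbf x;\omega),1\},\qquad A=\{\bar h>1/L\},$$

where $\omega$ has size $\lfloor(N-1)/L\rfloor$. The set $A$ is deterministic. By (16), $\int_Q\bar h\,d\mu\lesssim L/N$ for $Q\in\mathcal P$. Hence

$$\mu(A)\lesssim\frac{L^3}{N\tau},\qquad\text{and so}\qquad\mu(A)\le\frac\tau8\tag{17}$$

for large $N$. The second inequality is where $\gamma>1/2$ is used.

Let $G=\{\mathbf x\notin A:h(\mathbf x;\mathbf X_2,\dots,\mathbf X_N)\le\bar h(\mathbf x)\}$. For $\mathbf x\notin A$, Markov's inequality gives $P\{h(\mathbf x;\omega)>\bar h(\mathbf x)\}\le1/2$. Applying this to $L$ disjoint subsamples yields

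$$E\mu(A^c\setminus G)\le2^{-L}.\tag{18}$$

For all $f\in S(\mathcal H^+)$, the definition of $G$, applied in each cell of $\mathcal P$, gives

$$\sup_Gf^2\le\frac1L\sum_{i\le N}f(\mathbf X_i)^2,\qquad\int_Gf^2d\mu\lesssim\frac LN\sum_{i\le N}f(\mathbf X_i)^2.\tag{19}$$

**Step 3: The effect of one observation.** For $N\le n\le k\le2N$ set

$$F(n,k)=\min_{f\in S_n}\sum_{i\le k}(r-f)^2(\mathbf X_i).$$

We claim that, for $k<2N$,

$$E\big(F(n,k+1)-F(n,k)\big)\lesssim L^2\tau^{s-1/2}.\tag{20}$$

Write $F=F(n,k)$ and $\Delta=F(n,k+1)-F\ge0$. Let $u$ be a minimizer for $F$, say the one of least coefficient norm in a fixed basis. All the minima are at most $\Gamma=2N\|r\|_\infty^2$, and (15) gives $(EF^2)^{1/2}\lesssim N\tau^s$. Since $\sum_{i\le k}u(\mathbf X_i)^2\le\sum_{i\le k}r(\mathbf X_i)^2$ and $G$ is independent of $\mathbf X_1$, (15), (18) and (19) imply

$$E\Big(\int_{A^c}\min\{\Gamma,(r-u)^2\}\,d\mu\ \Big|\ \mathbf X_1\Big)\lesssim L\tau^s.\tag{21}$$

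We have $\Delta\le\min\{\Gamma,(r-u)^2(\mathbf X_{k+1})\}$, so (21) bounds $E(\Delta I_{A^c}(\mathbf X_{k+1}))$.

If $\mathbf X_{k+1}\in A$, we exchange it with an earlier observation, chosen so that the exchange cannot enlarge the spline space. Let $Q(\mathbf x)$ be the smallest member of $\mathcal H^+$ containing $\mathbf x$, and let $B(\mathbf x)=Q(\mathbf x)\setminus A$. By (17), $\mu(B(\mathbf x))\ge\tau/8$. Define

$$\lambda(\mathbf x,\mathbf y)=\frac{I_A(\mathbf x)I_{B(\mathbf x)}(\mathbf y)}{\mu(B(\mathbf x))},\qquad\rho(\mathbf y)=\int\lambda(\mathbf x,\mathbf y)\,\mu(d\mathbf x).$$

Then $0\le\rho\le1$ and $\int\rho\,d\mu=\mu(A)$. Abbreviate $\lambda_1=\lambda(\mathbf X_{k+1},\mathbf X_1)$.

Let $S_n^*,F^*,u^*$ be obtained from $S_n,F,u$ by replacing $\mathbf X_1$ with $\mathbf X_{k+1}$. If $\lambda_1>0$, every member of $\mathcal H^+$ that contains $\mathbf X_{k+1}$ also contains $\mathbf X_1$. In that case $S_n^*\subset S_n$, and therefore

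$$\Delta\le F^*-F+\min\{\Gamma,(r-u^*)^2(\mathbf X_1)\}.\tag{22}$$

Multiply (22) by $\lambda_1$ and take expectations. The function $u^*$ is independent of $\mathbf X_1$. By (21) for the exchanged sample, the last term contributes $\lesssim(8\mu(A)/\tau)L\tau^s\le L\tau^s$.

Next, integrate out $\mathbf X_1$ in $E(\lambda_1F^*)$ and $\mathbf X_{k+1}$ in $E(\lambda_1F)$. Since $F$ is symmetric in $\mathbf X_1,\dots,\mathbf X_n$, we obtain

$$\begin{aligned}E(\lambda_1(F^*-F))&=E\big(F\cdot(I_A-\rho)(\mathbf X_1)\big)=E\Big(F\cdot\frac1n\sum_{i\le n}(I_A-\rho)(\mathbf X_i)\Big)\\&\le(EF^2)^{1/2}\Big(\frac{2\mu(A)}n\Big)^{1/2}\lesssim L^2\tau^{s-1/2}.\end{aligned}$$

Here we used that $I_A-\rho$ has mean zero.

Finally, $\Delta$ has the same symmetry. With $\mu_n$ the empirical measure of $\mathbf X_1,\dots,\mathbf X_n$, the Chernoff bound gives

$$E(\lambda_1\Delta)=E\Big(\Delta I_A(\mathbf X_{k+1})\frac{\mu_n(B(\mathbf X_{k+1}))}{\mu(B(\mathbf X_{k+1}))}\Big)\ge\frac12E(\Delta I_A(\mathbf X_{k+1}))-\Gamma e^{-N\tau/64}.$$

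Together these estimates prove (20).

**Step 4: Nested spaces.** Divide $\{N,\dots,2N\}$ into classes according to the residue of $C_n$ modulo $L$. We claim that, outside a negligible event, $\mathcal H_n\subset\mathcal H_{n'}$ whenever $n<n'$ lie in the same class. This is clear if $C_n=C_{n'}$. Otherwise

$$L\le C_{n'}-C_n\le\gamma n^{\gamma-1}(n'-n)+1.$$

Fix $\theta<1$ with $\theta^2>\gamma$. By the Chernoff bound, outside a negligible event, for all such $n,n'$ every $Q\in\mathcal H_n$ has mass at least $\theta n^{\gamma-1}$ and receives at least $\theta^2n^{\gamma-1}(n'-n)$ of $\mathbf X_{n+1},\dots,\mathbf X_{n'}$. For large $N$ this number is at least $C_{n'}-C_n$, which proves the claim. Let $\mathcal E$ be the event that these inclusions and (13) hold.

**Step 5: A maximal inequality.** Let $u_n$ be a minimizer for $F(n,n)$. Suppose that $n<n'$ and $S_n\subset S_{n'}$, and let $v$ be a minimizer for $F(n,n')$. By Pythagoras' theorem,

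$$\sum_{i\le n}(v-u_n)^2(\mathbf X_i)\le F(n,n')-F(n,n),\qquad\sum_{i\le n'}(v-u_{n'})^2(\mathbf X_i)=F(n,n')-F(n',n').$$

It follows that

$$\sum_{i\le N}(u_{n'}-u_n)^2(\mathbf X_i)\le4\big(F(n,n')-F(n,n)\big)+2\big(F(n,n)-F(n',n')\big).$$

Sum this along any fixed sequence $n_0<n_1<\cdots$ in one class. The last terms telescope, and (20) bounds the others. By (19),

$$E\Big(I_{\mathcal E}\sum_j\int_G(u_{n_{j+1}}-u_{n_j})^2d\mu\Big)\lesssim L^3\tau^{s-1/2}.\tag{23}$$

The same bound holds for $E\int_Gu_n^2d\mu$, for each fixed $n$.

Now enumerate a class. Each $u_n$ is the first one plus a sum of increments over dyadic blocks of this enumeration, with at most one block of each length. There are at most $L$ lengths and $L$ classes. The Cauchy–Schwarz inequality, with (23) applied for each length, gives

$$E\Big(I_{\mathcal E}\int_G\max_{N\le n\le2N}u_n^2\,d\mu\Big)\lesssim L^6\tau^{s-1/2}.\tag{24}$$

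**Step 6: Proof of (12).** On $\mathcal E$ and for $\mathbf x\in G$, the first inequality in (19) shows that all minimizers have the same value $\tilde m_n(\mathbf x)=\sum_iw_iY_i$. The weights depend only on $\mathbf x$ and the design points, and $\sum_iw_i^2\le1/L$. Since $g\in S_n$,

$$\tilde m_n(\mathbf x)-m(\mathbf x)=u_n(\mathbf x)-r(\mathbf x)+\sum_iw_i(Y_i-m(\mathbf X_i)).$$

By (4), the last sum exceeds $\eta$ in absolute value with conditional probability at most $2e^{-\eta^2L/(2\sigma^2)}$. This remains negligible after summation over $n$. Now (12) follows from (15), (17), (18), (24) and Markov's inequality, because $s>1/2$. ∎

*Proof of Proposition 1.* We prove (12) again. When (13) holds, $Q_n(\mathbf x)$ is a child of a member of $\mathcal H^+$. By (14), its diameter is $O(\tau^{1/4})$ for all $\mathbf x$ outside a set of mass $O(\tau^{1/2})$.

For these children $Q$ put $\bar\mu(Q)=\max\{\mu(Q),\tau\}$, so that $\sum_Q\bar\mu(Q)\lesssim L$. Outside a negligible event, each $Q$ contains at most $4N\bar\mu(Q)$ of the first $2N$ observations. Fix $0<\delta<s(1-\gamma)/2$, where we may take $s\le1$. By (16), the union of the sets

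$$\{\mathbf x\in Q:h_Q(\mathbf x;\mathbf X_1,\dots,\mathbf X_N)>N^{\delta-1}/\bar\mu(Q)\}$$

has expected mass $O(LN^{-\delta})$. Off this union, the weights of the polynomial fit satisfy

$$\sum_iw_i=1,\qquad\sum_iw_i^2\le N^{\delta-\gamma},\qquad\sum_i|w_i|\le2N^{\delta/2}.$$

The bias is therefore $O(N^{\delta/2}\tau^{s/4})=o(1)$, and the noise is handled as in Step 6. ∎

## APPENDIX

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The derivatives of the splines on $[0,W]$ form a space of dimension $d=W+M-1$. By the Hobby–Rice theorem, some function $e$ with values $\pm1$ and at most $d$ sign changes is orthogonal to this space. Its $M$-fold integral

$$\Psi(t)=\frac1{(M-1)!}\int_0^te(y)(t-y)^{M-1}dy$$

then vanishes at all integers of $[0,W]$, and to order $M$ at both ends.

By Rolle's theorem, $e$ has exactly $d$ sign changes $y_1<\dots<y_d$. For the same reason at least $j$ of them lie in $(0,j)$, and at least $j$ in $(W-j,W)$, for $j<W$. Hence $j-M<y_j<j$. With $y_0=0$ and $y_{d+1}=W$, this gives (a). By the Schoenberg–Whitney theorem it also shows that evaluation at the $y_j$ is injective.

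For absolutely continuous $h$ we have $\int_0^Weh'=\sum_j\nu_jh(y_j)$ with $|\nu_j|\in\{1,2\}$. The left side vanishes for splines, so (b) follows by counting dimensions.

Put $\phi=\Psi^{(M-1)}$ on $[0,W]$ and $\phi=0$ elsewhere. Then $\phi'=e$ on $[0,W]$, so $\Phi=W$. By Rolle's theorem every point is within distance $M$ of a zero of $\phi$, so $|\phi|\le M$.

Finally, move the $y_j$ slightly, into $(0,W)$ and away from the integers and the corners of $\phi$. Evaluation remains injective, the normal vector $\nu$ varies continuously, and the asserted bounds persist. ∎

*Proof of Lemma 2.* Roads have length $20M$ in each coordinate, and $3b\le6M$. So in any square of $3b\times3b$ cells in $\Omega^-$, the cells that are not walls come from a single junction or switch and the roads through it. Take that vertex as the cell $(0,0)$. These cells then lie in the cross

$$\{(i,j):\text{no multiple of }M\text{ lies strictly between }|i|\text{ and }|j|\}.$$

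(a) Let a live B-spline with support in $\Omega^-$ be active on the cells $I\times J$. Suppose it is not active on $(0,0)$. By symmetry we may assume $I=\{i,\dots,i+M\}$ with $i\ge1$. If $i$ were not a multiple of $M$, then $I$ would contain a multiple $kM$ in its interior. Every $j\in J$ would then satisfy $|j|=kM$, which is impossible. So $i$ is a multiple of $M$, and $|j|\in I$ for all $j\in J$. The support is thus one of the diagonal squares of the cross. It contains no wall, so it lies on a road, and the B-spline is an edge.

A B-spline active on two vertices is the edge between them. In the column $-1$, the cells that are not walls form runs of length $2M+1$ centered at the junctions. Any $M+1$ consecutive cells of such a run include its center. This proves the second assertion of (a), and it also covers the live B-splines whose support leaves $\Omega^-$.

(b) Let $Q^*$ consist of the cells $I\times J$. By symmetry assume $a:=\max_I|i|\ge\max_J|j|$. Consider a column with $|i|=a$.

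If $\{-1,0,1\}\subset J$, its three cells with $|j|\le1$ are walls, because $1<b<a$ and $M$ divides $b$. Otherwise $J$ lies on one side of zero. Its three elements of smallest modulus then satisfy $|j|\le a-3b+3\le a-b-1$, and these cells are again walls. Among three consecutive cells of a column, two have the same parent. ∎

### B. Some Classical Results

**Splines** (see Schumaker (1981), Chapters 4 and 12). The B-splines active on a cell restrict to a basis of the polynomials of degree $M$ in each variable on that cell. The B-spline coefficients of a spline $g$ are bounded by $c(M)\|g\|_\infty$. The Schoenberg–Whitney theorem states that, for consecutive univariate B-splines $B_1,\dots,B_d$ and points $y_1<\dots<y_d$, the matrix $(B_i(y_j))$ is nonsingular if and only if $B_j(y_j)\ne0$ for all $j$.

**The Hobby–Rice theorem** (Hobby and Rice (1965)). For every $d$-dimensional space of integrable real functions on a compact interval, some function with values $\pm1$ and at most $d$ sign changes is orthogonal to the space.

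**Hall's theorem for orientations** (see Hakimi (1965)). Let nonnegative integers $n_u$ be attached to the vertices of a finite graph, with sum equal to the number of edges. There is an orientation with in-degrees $n_u$ if and only if, for each vertex set $A$, at least $\sum_{u\in A}n_u$ edges meet $A$.

**Tail bounds.** For a binomial variable $V$ and $0<t\le1$, the Chernoff bounds state that $P\{V\le(1-t)a\}\le e^{-t^2a/2}$ if $EV\ge a$, and $P\{V\ge(1+t)a\}\le e^{-t^2a/3}$ if $EV\le a$. For a sum $V$ of $k$ independent indicators, Hoeffding's inequality states that $P\{|V-EV|\ge t\}\le2e^{-2t^2/k}$. The same bound holds for the number of occupied sets among $k$ disjoint sets under i.i.d. sampling, because the occupancy indicators are negatively associated (Dubhashi and Ranjan (1998)).
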